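# A Parameterized Complexity Trichotomy for $\mathcal{ALC}$ with Nearly Acyclic TBoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

De Haan (2018) proved that $\mathcal{ALC}$ concept satisfiability with respect to an acyclic TBox and a general TBox is para-PSPACE-complete when parameterized by the number $k$ of concepts that the general TBox impacts. We reach the same conclusion with much smaller parameters, measured on the negation normal form of the unfolded general TBox.

It suffices to bound the number $w\le k$ of value restrictions per role, and then deterministic space $O(n2^w)+n^{O(1)}$ is enough. Alternatively, it suffices to bound the nesting depth when unions are not counted. We then classify all 128 combinations of seven syntactic parameters. For 88 combinations the problem is para-PSPACE-complete, and for 37 it is para-EXPTIME-complete. For the remaining three it is XP-hard, but solvable in polynomial space for each fixed parameter value. Unless XP ⊆ para-PSPACE, this identifies exactly the combinations for which De Haan's theorem holds.

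## Introduction

The cost of reasoning in the description logic $\mathcal{ALC}$ depends on which axioms are allowed. Concept satisfiability is PSPACE-complete for acyclic TBoxes and EXPTIME-complete for general TBoxes. For an ontology with an acyclic part $\mathcal T_1$ and a general part $\mathcal T_2$, one would like to know which features of $\mathcal T_2$ cause this jump.

De Haan (2018) studied this question with parameterized complexity theory. He showed that parameterizing by the size of $\mathcal T_2$ leaves the problem para-EXPTIME-complete (his Theorem 3). Parameterizing by the number $k$ of *impacted* concepts makes it para-PSPACE-complete, by a nondeterministic algorithm with space $2^kn^{O(1)}$ (his Theorem 4). The impacted concepts are the subconcepts of $\mathcal T_2$ and of all definitions on which it depends. Bounding $k$ therefore bounds the whole general part of the ontology.

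Related work has considered other settings. Simančík, Motik and Krötzsch (2011) and Simančík, Motik and Horrocks (2014) obtain fixed-parameter tractable reasoning from decompositions of ontologies. Halpern (1995) and Achilleos, Lampis and Mitsou (2012) study modal satisfiability without TBoxes, bounding the number of atoms together with a measure such as depth. Meier and Schneider (2013) classify TBox reasoning by which operators are allowed, whereas we ask how often they may be used.

In this paper we strengthen De Haan's Theorem 4 in three case studies.

1. Only the impacted value restrictions need to be counted, and only for one role at a time (Theorem 5).
2. None of the operators needs to be counted if the nesting depth of intersections and quantifiers in the impacted part is bounded (Theorem 7). The proof applies representative families along an infinite tree model.
3. We classify every combination of the numbers of value restrictions, existential restrictions, unions, intersections, atomic concepts and roles, and the role depth (Theorem 12).

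Under a hypothesis separating exponential time from subexponential space, the exponential dependence on $w$ is necessary (Corollary 13). To our knowledge, the two parameterizations and the classification are new. The classical tools behind them are credited where we use them.

**Outline.** After recalling the complexity classes, we define the parameters and reduce the problem to a core problem about the general TBox alone. The three case studies follow, and we end with open questions.

## Parameterized Complexity Theory

We follow Flum and Grohe (2003; 2006). Let $n$ be the input size, $j$ the parameter, and $f$ any computable function. A set of parameters stands for their sum.

**FPT and XP.** These classes consist of the problems solvable in time $f(j)n^{O(1)}$ and $n^{f(j)}$, respectively. It is known that FPT ≠ XP. Hardness refers to many-one reductions that run in time $f(j)n^{O(1)}$ and produce a parameter of at most $f(j)$.

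**Para-K.** The classes para-NP, para-PSPACE and para-EXPTIME correspond to nondeterministic time $f(j)n^{O(1)}$, space $f(j)n^{O(1)}$, and time $f(j)2^{n^{O(1)}}$. A problem that is K-hard for bounded parameter values is para-K-hard.

## Nearly Acyclic TBoxes

### The Description Logic $\mathcal{ALC}$

We use the standard syntax and semantics (Baader et al. 2003). An instance of our problem, which we call **NA-SAT**, consists of a concept $C$, an acyclic TBox $\mathcal T_1$ of definitions $A\equiv D$, and a general TBox $\mathcal T_2$ of inclusions $D\sqsubseteq E$. The question is whether $C$ is nonempty in some model of $\mathcal T_1\cup\mathcal T_2$.

The *impacted* concepts form the least set that contains both sides of every inclusion, is closed under subconcepts, and contains $D$ whenever it contains $A$ and $A\equiv D\in\mathcal T_1$. Their number is $k$.

Let $D^+$ and $D^-$ be the negation normal forms of $D$ and $\neg D$ after all definitions have been unfolded. Put
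$$C_0=C^+,\qquad G=\mathop{\sqcap}_{D\sqsubseteq E\in\mathcal T_2}(D^-\sqcup E^+).$$
The intersection is bracketed as a balanced binary tree, and $G=\top$ if $\mathcal T_2$ is empty. The sets $\mathrm{sub}(C_0)$ and $\mathrm{sub}(G)$ of distinct subconcepts have size $O(n)$. We store them as a directed acyclic graph, which can be computed in polynomial time.

A *model of $G$* is an interpretation in which every element belongs to $G$. A *label* is a subset of $\mathrm{sub}(G)\cup\mathrm{sub}(C_0)$. It is *satisfiable* if some element of some model of $G$ belongs to all its members. Every interpretation of the undefined symbols extends to a model of $\mathcal T_1$, so the instance is positive if and only if $\{C_0\}$ is satisfiable.

### The Parameters

All parameters are measured on $G$. They do not restrict $C$ or the definitions that $\mathcal T_2$ does not use. The seven *basic parameters* are:

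- $n_\forall,n_\exists,n_\sqcup,n_\sqcap$, the numbers of concepts in $\mathrm{sub}(G)$ with the given outermost operator;
- $n_A$ and $n_R$, the numbers of atomic concepts and of roles in $G$;
- $d$, the role depth of $G$, that is, its maximal nesting of quantifiers.

We also use two finer parameters. The first, $w$, is the maximum over all roles $R$ of the number of value restrictions $\forall R.E$ in $\mathrm{sub}(G)$.

The second, $h=h(G)$, is the nesting depth with unions not counted. Literals, $\top$ and $\bot$ have value $0$, and
$$h(D\sqcup E)=\max(h(D),h(E)),\qquad h(D\sqcap E)=1+\max(h(D),h(E)),$$
$$h(\exists R.D)=h(\forall R.D)=1+h(D).$$
Thus $w\le n_\forall$ and $d\le h\le d+n_\sqcap$.

Every restriction in $\mathrm{sub}(G)$ is $D^+$ or $D^-$ for an impacted restriction $D$, and exactly one of these two is a value restriction. Unions and intersections pair up in the same way, apart from those that encode the at most $k^2$ inclusions. Hence
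$$w,\,n_\forall,\,n_\exists,\,n_A,\,n_R,\,d\le k,\qquad n_\sqcup,\,n_\sqcap\le k+k^2.$$
Membership in para-PSPACE for any of our parameterizations therefore implies De Haan's upper bound.

### Classical Complexity Results

NA-SAT is in EXPTIME (Schild 1991; Donini and Massacci 2000). It is PSPACE-hard when both TBoxes are empty (Schmidt-Schauß and Smolka 1991), and then all our parameters are $0$. So under each of our parameterizations it is para-PSPACE-hard and in para-EXPTIME.

We use two standard tools: elimination (Pratt 1979) and filtration.

A *choice* $\gamma$ selects one disjunct of every union in $\mathrm{sub}(G)\cup\mathrm{sub}(C_0)$. Define
$$\mathrm{at}_\gamma(D\sqcap E)=\mathrm{at}_\gamma(D)\cup\mathrm{at}_\gamma(E),\qquad \mathrm{at}_\gamma(D\sqcup E)=\mathrm{at}_\gamma(\gamma(D\sqcup E)),$$
and $\mathrm{at}_\gamma(D)=\{D\}$ for all other concepts. For a label $L$ and a restriction $e=\exists R.D$, let
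$$H_\gamma(L)=\bigcup_{E\in L\cup\{G\}}\mathrm{at}_\gamma(E),\qquad S_{\gamma,e}(L)=\{D\}\cup\{E:\forall R.E\in H_\gamma(L)\}.$$

A family $\mathcal F$ of labels *supports* $L$ if there is a choice $\gamma$ such that:

- $H_\gamma(L)$ contains neither $\bot$ nor a pair $A,\neg A$; and
- $S_{\gamma,e}(L)\in\mathcal F$ for every existential restriction $e\in H_\gamma(L)$.

A *step* is a map $S_{\gamma,e}$ with $e\in\mathrm{sub}(G)$. It may be applied to $L$ whether or not $e\in H_\gamma(L)$.

**Lemma 1.**

(a) *If $\mathcal F$ supports all its members, then they are all satisfiable.*

(b) *A label is satisfiable if and only if the family of satisfiable labels supports it.*

(c) *Let $\mathcal K$ be a family of subsets of $\mathrm{sub}(G)$ that is closed under steps. Repeatedly deleting members that the current family does not support leaves exactly the satisfiable members of $\mathcal K$.*

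*Proof.* (a) For each $L\in\mathcal F$ fix a supporting choice $\gamma_L$, and write $H_L=H_{\gamma_L}(L)$. Define an interpretation $\mathcal I_{\mathcal F}$ with domain $\mathcal F$. Put $L$ in $A$ if $A\in H_L$. For every $e=\exists R.D\in H_L$, add an $R$-edge from $L$ to $S_{\gamma_L,e}(L)$.

By induction on $D$, if $\mathrm{at}_{\gamma_L}(D)\subseteq H_L$ then $L$ belongs to $D$. The literal and Boolean cases are immediate. For a restriction, the filler is a member of the relevant successor labels, so the induction hypothesis applies there. Thus every $L$ belongs to $G$ and to its own members.

(b) Suppose $x$ satisfies $L$ in a model of $G$. Let $\gamma$ select a disjunct containing $x$ whenever there is one. Then $x$ satisfies $H_\gamma(L)$, and a successor of $x$ witnessing $e\in H_\gamma(L)$ satisfies $S_{\gamma,e}(L)$. For the converse, apply (a) to the satisfiable labels together with $L$.

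(c) By (b) and closure under steps, there can be no first deletion of a satisfiable label. By (a), all survivors are satisfiable. ∎

The *type* of an element is the set of concepts in $\mathrm{sub}(G)$ to which it belongs.

**Lemma 2.** *If $L\subseteq\mathrm{sub}(G)$ is satisfied in a model of $G$ that realizes $t$ types, then it is satisfied in a model of $G$ with $t$ elements. Empty roles stay empty.*

*Proof.* Take the realized types as the domain. Put a type in $A$ if it contains $A$. Join two types by $R$ if some elements of these types are joined by $R$. By induction on concepts, every type belongs to all its members. ∎

### Reduction to a Core Problem

Call a label *deep* if it is obtained from $\emptyset$ by zero or more steps. Deep labels are subsets of $\mathrm{sub}(G)$. By Lemma 1(b), the family of satisfiable deep labels supports all its members.

**Lemma 3.** *The result of applying a given sequence of $d+1$ steps to a label $L\subseteq\mathrm{sub}(G)$ does not depend on $L$. There are at most $(2^{n_\sqcup}n_\exists+1)^{d+1}$ deep labels. For every deep $L$ and every $\gamma$,*
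$$|L|,\ |H_\gamma(L)|\ \le\ q:=2^{(h+2)^2}.$$

*Proof.* For a step $S=S_{\gamma,\exists R.D}$, let $S^\circ(L)$ be the set of all $E$ such that $\forall R.E\in\mathrm{at}_\gamma(F)$ for some $F\in L$. Then $S(L'\cup L)=S(L')\cup S^\circ(L)$, and so
$$S_{d+1}\cdots S_1(L)=S_{d+1}\cdots S_1(\emptyset)\ \cup\ S^\circ_{d+1}\cdots S^\circ_1(L).$$
The last set is empty, since each $S_i^\circ$ lowers the maximal role depth. This proves the first claim.

Consequently, every deep label arises from $\emptyset$ in at most $d+1$ steps. On subsets of $\mathrm{sub}(G)$ there are at most $2^{n_\sqcup}n_\exists$ different steps, which gives the count.

Finally, $|\mathrm{at}_\gamma(D)|\le2^h$ for $D\in\mathrm{sub}(G)$. Hence $|H_\gamma(L)|\le2^h(|L|+1)$ and $|S(L)|+1\le2^{h+2}(|L|+1)$. As $d\le h$, deep labels satisfy $|L|+1\le2^{(h+2)(h+1)}$. Both size bounds follow. ∎

The problem **CORE** asks whether a deep label is satisfiable. Its input is $G$ and a sequence of at most $d+1$ steps that produces the label.

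**Lemma 4.** *NA-SAT can be solved in polynomial space, plus the space needed for one polynomial-size instance of CORE with the same $G$.*

*Proof.* Let $d_0$ be the role depth of $C_0$. Starting from $\{C_0\}$, evaluate the condition of Lemma 1(b) recursively, trying choices and successors one at a time.

At recursion depth $i$, every member of the current label lies in $\mathrm{sub}(G)$ or has role depth at most $d_0-i$. From depth $d_0+1$ on, the label is therefore a subset of $\mathrm{sub}(G)$, and all maps applied to it are steps. By Lemma 3, the label at depth $d_0+d+2$ is the one that the last $d+1$ steps produce from $\emptyset$. There we call CORE. The recursion has $O(n)$ levels, each using polynomial space. ∎

## Case Study 1: Few Value Restrictions per Role

We first show that only one kind of impacted concept has to be counted.

### Parameterized Complexity Results

**Theorem 5.** *NA-SAT can be solved in deterministic space $O(n2^w)+n^{O(1)}$. In particular, it is para-PSPACE-complete when parameterized by $w$.*

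*Proof.* By Lemma 4 it suffices to solve CORE. Let $\mathcal K$ consist of $\emptyset$ and all labels $\{D\}\cup X$ such that, for some role $R$,
$$\exists R.D\in\mathrm{sub}(G)\quad\text{and}\quad X\subseteq\{E:\forall R.E\in\mathrm{sub}(G)\}.$$
This family is closed under steps, so it contains all deep labels.

Run the elimination of Lemma 1(c) on $\mathcal K$. Store one bit for $\emptyset$ and one for each pair $(\exists R.D,X)$, for a total of at most $1+n_\exists2^w$ bits. To delete a label, clear all bits that represent it. To test support, enumerate the choices $\gamma$ and look up the successor labels. This needs only polynomial additional space. ∎

### Interpretation of the Results

The gap between $w$ and $k$ is unbounded. Suppose that $\mathcal T_2$ is over undefined atomic concepts and has one domain axiom $\exists R.\top\sqsubseteq A_R$ and one range axiom $\top\sqsubseteq\forall R.B_R$ for each role. Add any number of inclusions whose left side is quantifier-free and whose right side is built from literals by $\sqcap$, $\sqcup$ and $\exists$. Then $w\le2$, while $k$ grows with the TBox. Theorem 5 gives polynomial space for such instances, and more generally whenever $w=O(\log n)$.

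## Case Study 2: Shallow Nesting of Intersections and Quantifiers

Bounding $h$ limits the number of inclusions to $2^h$. It does not limit the size of the signature or the number of operators of any kind. For example,
$$\top\sqsubseteq\bigsqcup_{i=1}^m\,(A_i\sqcap\exists R.B_i\sqcap\forall R.\neg A_i)$$
has $h=3$ and $w=m$. We show that a bounded part of the signature nevertheless suffices to build a model.

### Classical Combinatorial Results

Bollobás (1965) proved the following. If $|X_i|\le s$ and $|Y_i|\le p$ for $1\le i\le t$, and $X_i\cap Y_j=\emptyset$ exactly when $i=j$, then $t\le\binom{s+p}{s}$. We need its usual consequence on representative families, whose algorithmic use goes back to Monien (1985).

**Proposition 6.** *For every $p$, every finite family $\mathcal A$ of sets of size at most $s$ has a subfamily $\mathcal A'$ of size at most $\binom{s+p}{s}$ with the following property. Every set of size at most $p$ that is disjoint from a member of $\mathcal A$ is disjoint from a member of $\mathcal A'$.*

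*Proof.* Take a minimal subfamily with the property. For each of its members, some set of size at most $p$ is disjoint from that member and from no other. Apply Bollobás's theorem. ∎

We also use color coding (Alon, Yuster and Zwick 1995). Given a set $\sigma$ and a number $r$, one can compute in time $2^{O(r)}|\sigma|^{O(1)}$ a *perfect family* of maps $\sigma\to\{1,\dots,r\}$. This means that every subset of size at most $r$ is mapped injectively by one of them.

### Parameterized Complexity Results

**Theorem 7.** *When parameterized by $h$, CORE is fixed-parameter tractable and NA-SAT is para-PSPACE-complete.*

*Proof.* By Lemma 4 it suffices to prove the first claim. Let $L$ be deep, let $q$ be as in Lemma 3, and let $\sigma$ be the set of atomic concepts and roles of $G$. We call these *symbols*.

*Part 1: a propositional description.* Consider the tree $[q]^*$ of words over $\{1,\dots,q\}$, with root $\varepsilon$. Let $W$ be the set of words of length at most $d$. Introduce a variable $X[u]$ for each symbol $X$ and node $u$. An assignment defines an interpretation on $[q]^*$: node $u$ belongs to $A$ if $A[u]$ is true, and $(u,ui)$ belongs to $R$ if $R[ui]$ is true.

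Membership of $u$ in a concept $D$ is expressed by a formula $D[u]$. Boolean operators are translated directly, and
$$(\exists R.D)[u]=\bigvee_{i\le q}(R[ui]\wedge D[ui]),\qquad(\forall R.D)[u]=\bigwedge_{i\le q}(\neg R[ui]\vee D[ui]).$$

A *term* is a set of literals. It is *consistent* if it contains no complementary pair. It *certifies* a formula in negation normal form if the formula becomes true when the literals in the term are replaced by true and all other literals by false. We write $u\tau$ for the term obtained from $\tau$ by prefixing every node with $u$.

A term that certifies $D[u]$ has a subset of size at most $q^{h(D)}$ that also does. This follows by induction:

- a union needs a certificate for one disjunct;
- an intersection needs two certificates;
- an existential restriction needs one literal and one certificate;
- a value restriction needs one literal or one certificate for each of the $q$ children.

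Put $s=q^h$. Let $\mathcal A$ be the family of consistent terms of size at most $s$, over nodes in $W$, that certify $G[\varepsilon]$. A *solution* consists of a term $\tau_*$ of size at most $qs$ that certifies $D[\varepsilon]$ for all $D\in L$, and a term $\tau_u\in\mathcal A$ for every node $u$, such that
$$\tau_*\cup\bigcup_u u\tau_u\quad\text{is consistent.}$$

If $L$ is satisfiable, a solution exists. To see this, take the model $\mathcal I_{\mathcal F}$ from Lemma 1, where $\mathcal F$ is the family of satisfiable deep labels. By Lemma 3, each of its elements has at most $q$ successors. Define $\pi:[q]^*\to\mathcal F$ by setting $\pi(\varepsilon)=L$ and letting $\pi(u1),\dots,\pi(uq)$ list all successors of $\pi(u)$, padded with arbitrary elements.

Make $A[u]$ true exactly when $\pi(u)$ belongs to $A$. Make $R[ui]$ true exactly when $(\pi(u),\pi(ui))$ belongs to $R$. By induction, $D[u]$ is true exactly when $\pi(u)$ belongs to $D$. Small certificates consisting of true literals then form a solution, since $|L|\le q$.

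*Part 2: a solution with few symbols.* Put $p=(2|W|+q)s$, and take $\mathcal A'\subseteq\mathcal A$ from Proposition 6. We turn any solution into one with all $\tau_u\in\mathcal A'$, processing the nodes in breadth-first order.

At node $u$, let $Y$ be the set of literals $\lambda$ over $W$ such that the complement of $u\lambda$ currently lies in $\tau_*$ or in $v\tau_v$ for some $v\ne u$. A node $v$ contributes only if $vW$ meets $uW$. It is then an ancestor or descendant of $u$ at distance at most $d$, and there are at most $2|W|$ such nodes. Hence $|Y|\le p$.

By consistency, $\tau_u$ is disjoint from $Y$. We can therefore replace it by a member of $\mathcal A'$ that is disjoint from $Y$. The result is again a solution.

Each term is replaced only once. A complementary pair in the limit would thus already be present after finitely many replacements, so the limit is a solution. It mentions a set $\sigma_0$ of at most
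$$r=s\binom{s+p}{s}+qs$$
symbols. Since $d\le h$, both $r$ and $|W|$ are bounded by computable functions of $h$.

*Part 3: the algorithm.* Compute a perfect family of maps $g:\sigma\to\{1,\dots,r\}$. For each $g$, obtain $G^g$ and $L^g$ by renaming every atomic concept $A$ to $A_{g(A)}$ and every role $R$ to $R_{g(R)}$. Try all interpretations of these $2r$ symbols with at most $2^{2r|W|}$ elements. Accept if one of them is a model of $G^g$ in which $L^g$ is satisfied. This takes time $f(h)n^{O(1)}$.

If the algorithm accepts, interpret each original symbol as its image. This shows that $L$ is satisfiable.

Conversely, suppose $L$ is satisfiable. Take the solution from Part 2 and a map $g$ that is injective on $\sigma_0$. Renaming preserves certification, and by injectivity it preserves the consistency of the solution. Extend the renamed literals to an assignment. This gives a model of $G^g$ whose root satisfies $L^g$.

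In this model, the type of a node $u$ is determined by the $2r|W|$ variables at the nodes of $uW$. Lemma 2, applied to $G^g$, gives a model with at most $2^{2r|W|}$ elements. Hence the algorithm accepts. ∎

### Interpretation of the Results

Neither $w$ nor $h$ is bounded in terms of the other, as the two examples show. Theorems 5 and 7 are thus independent strengthenings of De Haan's theorem. Theorem 7 exploits the fact that a union can be certified by a single disjunct. We show next that the dual restriction, with bounded depth and few unions, leads to XP-hardness.

## Case Study 3: All Combinations of the Basic Parameters

We prove the remaining upper bounds, then the lower bounds, and then assemble the classification. All lower bounds start from one game.

### Classical Complexity Results

The following is a variant of two-player corridor tiling (Chlebus 1986). A *shift game* has an alphabet $\Sigma$, an initial word $v^0\in\Sigma^m$ with $m\ge3$, and a function
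$$\delta:\Sigma^3\times\{0,1\}^2\to\Sigma\cup\{\dagger\},\qquad\dagger\notin\Sigma.$$
In position $v_1\cdots v_m$, Builder picks a bit $\beta$, and then Spoiler picks a bit $\beta'$. Let $z=\delta(v_1,v_2,v_3,\beta,\beta')$. If $z=\dagger$, Builder loses. Otherwise the next position is $v_2\cdots v_mz$. Builder wins all infinite plays.

**Lemma 8.**

(a) *Every language $\Pi$ in EXPTIME reduces in polynomial time to deciding whether Builder wins, with $\Sigma$ and $\delta$ depending only on $\Pi$. If $\Pi$ is decidable in time $2^{O(n)}$, then $m=O(n)$.*

(b) *With $\Sigma$ and $\delta$ in the input, deciding whether Builder wins is XP-hard when parameterized by $m$.*

*Proof.* A deterministic machine that takes at most $t\ge n$ steps can be simulated by an alternating machine with read-only input and $O(\log t)$ work cells (Chandra, Kozen and Stockmeyer 1981). Apply this to the complement of the given problem.

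We may assume that branching transitions have two options and change only the state, and that rejecting configurations loop forever. An instance is then positive exactly when the universal player can avoid accepting states forever.

For (a), put the input and the work cells on one tape. Its length $\ell$ is polynomial, and linear if $t=2^{O(n)}$. For (b), we have $t=n^{f(j)}$. Group $\lceil\log n\rceil$ work cells into one cell, and hard-wire the input into the transitions. Store the input head position and the offset within the group in the state. Then $\ell=O(f(j))$, and there are $n^{O(1)}$ states and cell contents, with an exponent independent of $j$.

Write a configuration as $\#c_1\cdots c_\ell\#$, with the scanned cell marked by the state, and put $m=\ell+2$. Let $\delta(a,b,c,\beta,\beta')$ be the next content of a cell $b$ with neighbors $a$ and $c$. It follows $\beta$ if $b$ carries a universal branching state, and $\beta'$ if $b$ carries an existential one. It is $\dagger$ if $b$ carries an accepting state, and $\#$ if $b=\#$.

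Each block of $\ell+1$ rounds replaces a non-accepting configuration by a successor, chosen by the appropriate player. In an accepting configuration, Builder loses during the block. Taking the initial configuration as $v^0$ proves both claims. ∎

### Parameterized Complexity Results

The second claim below uses the type counting of Halpern (1995).

**Proposition 9.** *CORE is in XP for $\{d,n_\sqcup\}$ and fixed-parameter tractable for $\{d,n_\sqcup,n_\exists\}$. It is also fixed-parameter tractable for $\{d,n_A,n_R\}$ and for $\{d,n_A,n_\exists\}$.*

*Proof.* For the first claim, list the at most $(2^{n_\sqcup}n_\exists+1)^{d+1}$ deep labels and apply Lemma 1(c). Each support test involves at most $2^{n_\sqcup}$ choices.

For the second claim, let $\rho\le\min(n_R,n_\exists)$ be the number of roles $R$ for which $\mathrm{sub}(G)$ contains some $\exists R.D$. The model $\mathcal I_{\mathcal F}$ on the satisfiable deep labels leaves all other roles empty.

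In this model, let the $0$-profile of an element be its set of atomic concepts. Let its $(i+1)$-profile consist of its $0$-profile and, for each of the $\rho$ roles, the set of $i$-profiles of its successors. The number of $i$-profiles is at most $t_i$, where $t_0=2^{n_A}$ and $t_{i+1}=2^{n_A+\rho t_i}$. The $d$-profile determines the type. By Lemma 2, it suffices to try all interpretations of the $n_A$ atomic concepts and $\rho$ roles with at most $t_d$ elements. ∎

For the lower bounds we construct $C_0$ and $G$ directly. The corresponding instance is $(C_0,\{A\equiv G\},\{\top\sqsubseteq A\})$ with $A$ fresh. Normalizing it gives $\bot\sqcup G$, which has just one additional union. We write $(\forall R)^iD$ for $i$ nested value restrictions in front of $D$.

We also use a familiar way to *remove atomic concepts* (see, e.g., Meier and Schneider 2013). Replace $A$ by $\exists R_A.\top$ and $\neg A$ by $\forall R_A.\bot$, with $R_A$ fresh. This preserves satisfiability. In one direction, put an $R_A$-loop on each element of $A$. In the other, interpret $A$ as the domain of $R_A$. Afterwards $n_A=0$, the number $n_\sqcup$ is unchanged, and $d$ has grown by at most one.

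EXPTIME-hardness at bounded role depth is well known. The next proposition controls several parameters at once.

**Proposition 10.** *NA-SAT is para-EXPTIME-hard for each of*
$$\{d,n_\exists,n_R\},\qquad\{d,n_A\},\qquad\{n_\exists,n_\sqcup,n_\sqcap,n_A,n_R\}.$$

*Proof.* Fix $\Sigma$ and $\delta$ by applying Lemma 8(a) to an EXPTIME-complete language. We use one role $R$ and atomic concepts $X_{i,a}$ and $M_{\beta\beta'}$. A concept $P_i(a)$ will say that letter $i$ of the position is $a$. There are two variants:
$$\text{(I)}\ \ P_i(a)=X_{i,a},\qquad\text{(II)}\ \ P_i(a)=\mathop{\sqcap}_{1\le j\le\min(i,3)}(\forall R)^{i-j}X_{j,a}.$$

In both, put $P_m(\dagger)=\bot$ and $C_0=\mathop{\sqcap}_{i=1}^mP_i(v^0_i)$. Let $G$ be the intersection of
$$(\exists R.M_{00}\sqcap\exists R.M_{01})\sqcup(\exists R.M_{10}\sqcap\exists R.M_{11})\tag{1}$$
and, for all $a,b,c\in\Sigma$ and bits $\beta,\beta'$,
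$$\neg X_{1,a}\sqcup\neg X_{2,b}\sqcup\neg X_{3,c}\sqcup\forall R.\big(\neg M_{\beta\beta'}\sqcup P_m(\delta(a,b,c,\beta,\beta'))\big).\tag{2}$$
In variant (I), add the conjuncts $\neg X_{i,a}\sqcup\forall R.X_{i-1,a}$ for $2\le i\le m$ and $a\in\Sigma$.

In either variant, every model of $G$ satisfies $P_i(a)\sqsubseteq X_{i,a}$ for $i\le3$, and $P_i(a)\sqsubseteq\forall R.P_{i-1}(a)$ for $i\ge2$.

Suppose $\{C_0\}$ is satisfiable. Builder maintains an element $x$ that belongs to every $P_i(v_i)$, where $v$ is the current position. She picks $\beta$ according to a disjunct of (1) that holds at $x$. After Spoiler picks $\beta'$, she moves to an $R$-successor $y$ in $M_{\beta\beta'}$. Then $y$ belongs to $P_{i-1}(v_i)$ for $i\ge2$. By (2), it also belongs to $P_m(z)$, where $z$ is the value of $\delta$ in this round. So $z\ne\dagger$, and the invariant is preserved.

Conversely, suppose Builder has a winning strategy. Take the finite plays that follow it as the domain, with $R$ leading from a play to its two one-round extensions. Let $X_{i,a}$ hold when letter $i$ of the current position is $a$. Let $M_{\beta\beta'}$ hold when the last round was $(\beta,\beta')$. A play with position $v$ then belongs to every $P_i(v_i)$. It follows that $G$ holds everywhere and that $C_0$ holds at the empty play.

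Variant (I) has $d=1$, $n_\exists=4$ and $n_R=1$. Removing its atomic concepts gives $d\le2$ and $n_A=0$. In variant (II), only the lengths of the chains of value restrictions in $G$ depend on $m$. Thus $n_\exists,n_\sqcup,n_\sqcap,n_A,n_R$ are all bounded by a constant. ∎

With few unions, we cannot test the first three letters as in (2). Instead, we let Spoiler announce them and give Builder a way out if the announcement is false.

**Proposition 11.** *NA-SAT is XP-hard for $\{d,n_\sqcup,n_R\}$ and for $\{d,n_\sqcup,n_A\}$.*

*Proof.* We reduce from the problem of Lemma 8(b). Use roles $R,Q_0,Q_1,Q_2$ and atomic concepts $Z$ and $A_a$ for $a\in\Sigma$. For $0\le i\le m$, put
$$P_i(a)=\mathop{\sqcap}_{0\le j\le\min(i,2)}(\forall R)^{i-j}\,\forall Q_j.A_a,\qquad P_m(\dagger)=\forall R.\bot.$$
Then $P_i(a)\sqsubseteq\forall R.P_{i-1}(a)$ is valid for $i\ge1$ and $a\in\Sigma$. Define
$$F_\beta=\mathop{\sqcap}_{\substack{a_0,a_1,a_2\in\Sigma\\ \beta'\in\{0,1\}}}\exists R.\Big(Z\sqcap P_m(\delta(a_0,a_1,a_2,\beta,\beta'))\sqcap\mathop{\sqcap}_{j=0}^2\forall Q_j.\neg A_{a_j}\Big),$$
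$$G=\neg Z\sqcup\exists Q_0.\top\sqcup\exists Q_1.\top\sqcup\exists Q_2.\top\sqcup F_0\sqcup F_1,$$
$$C_0=Z\sqcap\mathop{\sqcap}_{j=0}^2\forall Q_j.\bot\sqcap\mathop{\sqcap}_{i=1}^mP_i(v^0_i).$$
The size is polynomial in $|\Sigma|+m$. The concept $G$ has five unions, four roles, and role depth at most $m+2$.

Suppose $\{C_0\}$ is satisfiable. Say that an element *represents* a position $v$ if it belongs to $Z$ and to every $P_i(v_i)$, and has no $Q_j$-successor for any $j$. An element of $C_0$ represents $v^0$.

If $x$ represents $v$, then $x$ belongs to some $F_\beta$, and Builder plays this $\beta$. After Spoiler plays $\beta'$, let $y$ witness the conjunct for $\beta'$ and $(a_0,a_1,a_2)=(v_1,v_2,v_3)$. Then $y$ belongs to $P_{i-1}(v_i)$ for $1\le i\le m$.

For $j\le2$, the element $y$ therefore belongs to both $\forall Q_j.A_{v_{j+1}}$ and $\forall Q_j.\neg A_{v_{j+1}}$, so it has no $Q_j$-successor. Since $y$ belongs to $Z$ and $G$, it has an $R$-successor. Hence the value of $\delta$ in this round is not $\dagger$, and $y$ represents the next position. So Builder wins.

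Conversely, suppose Builder has a winning strategy. Start with the tree of finite plays that follow it, with $R$-edges as before. Call these elements *honest*.

For each honest $x$ with position $v$ and each triple $(a_0,a_1,a_2)\ne(v_1,v_2,v_3)$, add a new *dishonest* $R$-successor $y$ of $x$. Choose $j$ with $a_j\ne v_{j+1}$. Give $y$ one new $Q_j$-successor, whose only atomic concept is $A_{v_{j+1}}$. There are no other edges, and $Z$ consists of the honest and dishonest elements.

We claim that an honest $x$ with position $v$ belongs to $P_i(v_i)$ for $1\le i\le m$. Let $y$ be reached from $x$ by $i-j$ edges of $R$, and suppose that $y$ has a $Q_j$-successor. Then $y$ is dishonest, and its parent is a play $i-j-1$ rounds after $x$. Letter $j+1$ of the parent's position is thus $v_i$. So the $Q_j$-successor belongs to $A_{v_i}$, which proves the claim.

Let $\beta$ be Builder's move at an honest $x$. By the claim, the two honest successors of $x$ witness the conjuncts of $F_\beta$ for the true triple. The dishonest successors witness all other conjuncts. Indeed, they satisfy the restrictions on the $Q_j$ by construction. They belong to $P_m(z)$ for every $z$, because they have no $R$-successors and $m\ge3$.

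Thus $G$ holds at honest elements through $F_\beta$, at dishonest elements through some $\exists Q_j.\top$, and elsewhere through $\neg Z$. The empty play belongs to $C_0$.

This proves hardness for the first set. Removing atomic concepts proves it for the second. ∎

**Theorem 12.** *Let $\kappa$ be a set of basic parameters, and parameterize NA-SAT by $\kappa$.*

1. *The problem is para-PSPACE-complete if $\kappa$ contains one of*
$$\{n_\forall\},\quad\{d,n_\sqcap\},\quad\{d,n_\sqcup,n_\exists\},\quad\{d,n_A,n_R\},\quad\{d,n_A,n_\exists\}.$$
2. *If $\kappa$ is $\{d,n_\sqcup\}$, $\{d,n_\sqcup,n_A\}$ or $\{d,n_\sqcup,n_R\}$, the problem is XP-hard, para-PSPACE-hard, and solvable in space $n^{f(\kappa)}$ for a computable $f$. It is in para-PSPACE if and only if XP ⊆ para-PSPACE.*
3. *In all other cases, the problem is para-EXPTIME-complete.*

*Proof.* Upper bounds pass to larger sets of parameters, and lower bounds pass to smaller ones.

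Case 1 follows from Theorem 5, from Theorem 7 with $h\le d+n_\sqcap$, and from Proposition 9 with Lemma 4.

In case 2, XP-hardness follows from Proposition 11, and CORE is in XP by Proposition 9. Lemma 4 then gives the space bound. It also gives membership in para-PSPACE if XP ⊆ para-PSPACE. The converse follows from XP-hardness.

Now let $\kappa$ be in neither case, so that $n_\forall\notin\kappa$. If $d\notin\kappa$, then $\kappa\subseteq\{n_\exists,n_\sqcup,n_\sqcap,n_A,n_R\}$.

Suppose instead that $d\in\kappa$, so that $n_\sqcap\notin\kappa$. If $n_\sqcup$ were in $\kappa$, then $\kappa$ would contain neither $n_\exists$ nor both of $n_A,n_R$, which is case 2. So $n_\sqcup\notin\kappa$. If $n_A\in\kappa$, then $\kappa=\{d,n_A\}$. Otherwise $\kappa\subseteq\{d,n_\exists,n_R\}$.

Proposition 10 covers all three possibilities. ∎

The next corollary is conditional on the following unproved hypothesis.

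> (★) For some $\epsilon_0>0$, some language $\Pi$ that is decidable in time $2^{O(n)}$ is not decidable in space $O(2^{\epsilon_0n})$.

**Corollary 13.** *Assume (★).*

(a) *For a set $\kappa$ of basic parameters, NA-SAT is in para-PSPACE exactly in case 1 of Theorem 12.*

(b) *For some $\epsilon>0$, NA-SAT cannot be solved in space $2^{\epsilon k}n^{O(1)}$, and hence not in space $2^{\epsilon w}n^{O(1)}$.*

*Proof.* (a) Since XP ⊆ para-EXPTIME, the problem is XP-hard in cases 2 and 3. It thus suffices to show XP ⊄ para-PSPACE. The problem
$$\{(x\#1^N,j):x\in\Pi,\ N^j\ge2^{|x|}\}$$
is in XP. Suppose it were solvable in space $f(j)n^c$ with $c\ge1$. Fix $j>c/\epsilon_0$ and pad with $N=\lceil2^{|x|/j}\rceil$. This decides $\Pi$ in space $O(2^{\epsilon_0|x|})$, a contradiction.

(b) Apply Lemma 8(a) to $\Pi$, followed by variant (II) of Proposition 10. The instance has polynomial size, and $G$ has size $O(m)=O(|x|)$. So $k\le c|x|$ for a constant $c$. An algorithm for $\epsilon=\epsilon_0/(2c)$ would contradict (★). ∎

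The same arguments apply to a general TBox on its own.

**Corollary 14.** *Deciding whether a general $\mathcal{ALC}$ TBox has a model is fixed-parameter tractable for $h$, para-NP-complete for $w$, and XP-complete for $\{d,n_\sqcup\}$.*

*Proof.* The problem is CORE with the empty label. Theorem 7 and Proposition 9 give the first and third upper bounds.

For $w$, take the family $\mathcal K$ from Theorem 5. Guess a subfamily containing $\emptyset$, together with choices showing that it supports all its members. Propositional satisfiability gives NP-hardness for $w=0$.

For XP-hardness, take $G$ and $C_0$ from Proposition 11 and a fresh role $R'$. The TBox $\{\top\sqsubseteq G\sqcap\exists R'.C_0\}$ has a model exactly when $\{C_0\}$ is satisfiable, since every element can be linked by $R'$ to one element of $C_0$. This TBox has $n_\sqcup\le6$ and $d\le m+2$. ∎

### Interpretation of the Results

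| parameter | complexity of NA-SAT | reference |
|---|---|---|
| impacted concepts $k$ | para-PSPACE-complete | De Haan (2018) |
| value restrictions per role $w$ | para-PSPACE-complete | Theorem 5 |
| nesting depth without unions $h$ | para-PSPACE-complete | Theorem 7 |
| the 88 sets of case 1 | para-PSPACE-complete | Theorem 12 |
| the 3 sets of case 2 | XP-hard, in space $n^{f(\kappa)}$ | Theorem 12 |
| the 37 sets of case 3 | para-EXPTIME-complete | Theorem 12 |

*Table 1: Concept satisfiability with respect to an acyclic and a general TBox.*

De Haan's parameter bounds all seven basic parameters at once. Unless XP ⊆ para-PSPACE, the five sets in case 1 are exactly the minimal ones that suffice, and $n_\forall$ is the only basic parameter that suffices alone.

The middle case is not para-EXPTIME-hard unless PSPACE = EXPTIME, since each of its slices is in PSPACE. Finally, all lower bounds in Theorem 12 hold with $\mathcal T_2\subseteq\{\top\sqsubseteq A\}$. Adding the size of $\mathcal T_2$ as an eighth parameter therefore does not change the classification.

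## Directions for Future Research

Our algorithms use the fact that a successor imposes no constraints on its predecessor or its siblings. It would be interesting to know how the classification changes with inverse roles or number restrictions. The dependence on $h$ in Theorem 7 is very large, and we have no matching lower bound for it. It also remains to measure $w$ on real ontologies.

## Conclusion

The para-PSPACE bound for nearly acyclic $\mathcal{ALC}$ TBoxes does not require the impacted part to be small. It is enough that its negation normal form has few value restrictions per role, or shallow nesting of intersections and quantifiers. For seven basic syntactic parameters we determined all combinations that give this bound, provided that XP ⊄ para-PSPACE.
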